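# Optimal Estimation Rates in Gaussian Multivariate Spatio-Temporal Regression with Spatial Lag and Spatial Error Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the spatial lag matrix $R$ and the spatial error matrix $\Lambda$ of the multivariate general nesting spatio-temporal (MGNST) model can be estimated from $n$ regions. The errors are Gaussian, the number $K$ of responses is fixed, and the weight matrix $W$ and the design satisfy boundedness and non-degeneracy conditions.

For $K\ge2$, under a uniform instrumental-variable rank condition, the minimax rate over matrices $\Lambda$ with real eigenvalues is $\min\{n^{-1/(2K)},\|W-W'\|_F^{-1}\}$. With symmetric weights, finding the sign of a cross-response effect of size $h$ can therefore require of order $h^{-2K}$ regions, although the model is identified.

We then drop the rank condition and obtain the optimal local rate at every interior parameter value. It is an explicit function of $n$, the asymmetry of $W$, and the zeros of one matrix polynomial. Eigenvalues shared by $\Lambda$ and the uninstrumented part of $R$ give rates as slow as $n^{-1/(4K)}$, or destroy local identification. With symmetric weights, the rate at an unshared real eigenvalue is governed by its second largest Jordan block.

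Ridge-penalized maximum likelihood with a bounded penalty weight attains the minimax rate. It also attains each local rate, as does a likelihood-ratio confidence set, provided that no distant parameter value is indistinguishable from the true one.

## 1. Introduction

Regional outcomes may resemble those of neighboring regions because the outcomes spill over or because their disturbances are correlated. When several outcomes are observed, either mechanism can also carry dependence from one response to another. The main purpose of a multivariate spatial regression is to tell these channels apart.

Kelejian and Prucha (2004) and Yang and Lee (2017) developed estimation theory for systems of spatial equations. Nishii, Ohta and Tanaka (2026) studied the MGNST model, which has a full lag matrix $R$, a full error matrix $\Lambda$, temporal autoregression and correlated innovations. They gave sufficient conditions for identifiability and proposed a ridge penalty to stabilize estimation. Their root-$n$ approximation assumes a positive definite limiting information matrix.

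Identifiability alone does not determine accuracy. For one response, identification is treated by Bramoullé, Djebbari and Fortin (2009), Lee and Yu (2016) and Martellosio (2020). Slow convergence caused by growing neighborhoods is analyzed by Lee (2004), Hayes and Levin (2024) and Wang and Jadbabaie (2025). Rates under singular information are known for rank deficiency one (Rotnitzky et al., 2000) and for finite mixtures (Heinrich and Kahn, 2018; Ho and Nguyen, 2019). To our knowledge, no corresponding theory exists for multivariate spatial regression. Its singularities come from matrix multiplication, and they occur even when each region has few neighbors.

This paper supplies such a theory, under the conditions of Section 2. It has three main results.

First, we find the minimax rate when the instruments for $R$ are uniformly strong (Theorem 1). With symmetric weights and $K\ge 2$, it is $n^{-1/(2K)}$ over the identified class in which $\Lambda$ has real eigenvalues. On row-standardized queen lattices it is $n^{-1/4}$. A uniform root-$n$ rate is possible only when $\|W-W'\|_F^2$ is of order $n$.

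Second, we find the optimal local rate at every interior parameter value, whether the instruments determine all, part or none of $R$ (Theorem 2). This gives a necessary and sufficient condition for local root-$n$ estimation. Optimality is measured by the hardest two-point problem, as in Cai and Low (2015), and by the diameter of uniformly valid confidence sets.

Third, we determine the sharp Hölder exponent for recovering a real square matrix polynomial $F$ from $F'F$ near each of its zeros (Lemma 3). This is the main step toward Theorem 2. Hanselka and Sinn (2019) classified such factorizations, and Gift and Woerdeman (2024) constructed them. Classical perturbation theory for symmetric factorizations allows perturbations that need not preserve a real square factor (Ran and Rodman, 1988). The largest multiplicity then matters, as the example $z^{2m}+\epsilon$ shows. In our problem the determinant must remain a square, and at a real zero the second largest multiplicity takes its place.

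The remaining algebraic step concerns eigenvalues common to two factors. It adapts known results on isolated invariant subspaces (Gohberg, Lancaster and Rodman, 1986) and their perturbation rates (Ran, Rodman and Rubin, 1993; Ran and Rodman, 1994), including the use of roots of unity. We prove the version that we need.

Section 2 reviews the model and states the conditions. Section 3 describes the information distance and the estimation procedures. Section 4 presents the rates, Section 5 specializes them to two responses, and Section 6 concludes. The proofs are in Appendices A–D.

## 2. Background on the MGNST Model

### 2.1 Standard form of the model

Let $y:Kn\times1$ stack $K$ responses observed over $n$ regions. The standard form of Nishii, Ohta and Tanaka (2026) is
$$
S_R\,y=X\beta+S_\Lambda^{-1}\varepsilon,\qquad \varepsilon\sim N(0,\Sigma\otimes I_n),\tag{1}
$$
where $S_R=I_{Kn}-R\otimes W$ and $S_\Lambda=I_{Kn}-\Lambda\otimes W$. The design $X=\operatorname{diag}(X_1,\dots,X_K):Kn\times p$ contains any temporally lagged responses, and inference is conditional on $X$. The dimensions $K$ and $p$ are fixed.

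Write $\psi=(R,\Lambda,\Sigma)$ and $\theta=(\psi,\beta)\in\Theta=\mathcal P\times\mathbb R^p$. Let $\mu$ and $\Omega$ be the mean and precision matrix of $y$. A subscript $0$ marks true values.

The symbol $|\cdot|$ denotes the Euclidean norm of the entries of a fixed-size matrix, or of the coefficients of a polynomial. The relations $\lesssim$ and $\asymp$ hold for large $n$ with constants independent of $n$. A prime denotes transposition without conjugation, and $z-R$ stands for $zI_K-R$.

### 2.2 Conditions on the weights and the design

The asymmetry of the weights is measured by
$$
a_n=\|W-W'\|_F^2 .
$$

**(A1)** The set $\mathcal P$ is compact, and $\Sigma$ is positive definite on it. The operator norms of $W$, $S_R^{-1}$ and $S_\Lambda^{-1}$ are bounded uniformly in $n$ and $\psi\in\mathcal P$.

**(A2)** Uniformly over real arrays $c=(c_{jl})_{0\le j,l\le2}$, with $c^\circ(z)=\sum c_{jl}z^{j+l}$,
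$$
\Big\|\sum c_{jl}(W')^jW^l\Big\|_F^2\gtrsim n|c^\circ|^2+a_n|c|^2 .
$$

Condition (A1) implies $a_n\lesssim n$. It also implies the reverse inequality in (A2), as is seen by replacing each $W'$ with $W$. For symmetric $W$, (A2) says that $n^{-1/2}W^j$, $0\le j\le4$, are uniformly linearly independent. For irregular maps, it holds with $a_n\asymp n$ when the nine matrices $n^{-1/2}(W')^jW^l$ are uniformly linearly independent.

The information in the mean about a change $D:K\times K$ in $R$ is
$$
\iota_\theta(D)=\min_b\|(D\otimes W)\mu-Xb\|^2 .
$$

**(A3)** There is an $R_0$-invariant subspace $\mathcal C\subseteq\mathbb R^K$, with orthogonal projection $\Pi$, such that $\iota_{\theta_0}(D)\asymp n|D\Pi|^2$ uniformly in $D$.

We call $\mathcal C$ the **instrumented subspace**. The case $\mathcal C=\mathbb R^K$ is a uniform version of the rank condition of Nishii, Ohta and Tanaka (2026). Without regressors, $\mathcal C=\{0\}$. Part (b) below shows that, for ordinary designs, (A3) places no restriction on the parameter.

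**Proposition 1** (Lattice weights and standard designs).

(a) *Row-standardized queen contiguity on a square lattice satisfies (A2), with $a_n\asymp\sqrt n$.*

(b) *Assume (A1) and $W\mathbf 1=\mathbf 1$. Let each $X_k$ consist of $\mathbf 1$, some of the regressors $v_1,\dots,v_s$, and the spatial lags $Wv_l$ for $l$ in a common set $\mathcal L$. Suppose that the Gram matrix of $\mathbf 1$ and all $W^jv_l$, $0\le j\le K+1$, has eigenvalues of order $n$. Let $b_l,b_l^*\in\mathbb R^K$ collect the true coefficients of $v_l$ and $Wv_l$, with zeros where these are absent. Then (A3) holds, and $\mathcal C$ is the smallest $R_0$-invariant subspace containing $b_l$ for $l\notin\mathcal L$ and $R_0b_l+b_l^*$ for $l\in\mathcal L$.*

## 3. Information Distance and Estimation

### 3.1 Kullback–Leibler divergence for the MGNST model

Define the matrix polynomials
$$
Q_\psi(z)=(z-\Lambda)(z-R),\qquad P_\psi(z)=Q_\psi(z)'\,\Sigma^{-1}Q_\psi(z).
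$$

**Proposition 2** (Three sources of information). *Under (A1) and (A2), uniformly over $\theta_0,\theta\in\Theta$,*
$$
\mathrm{KL}(\theta_0,\theta)\asymp\|\Omega-\Omega_0\|_F^2+\|\mu-\mu_0\|^2,\tag{2}
$$
$$
\min_\beta \mathrm{KL}(\theta_0,\theta)\asymp\iota_{\theta_0}(R-R_0)+n|P_\psi-P_{\psi_0}|^2+a_n|Q_\psi-Q_{\psi_0}|^2.\tag{3}
$$

Thus the covariance always carries information of order $n$ about $P_\psi$. Its direct information about $Q_\psi$ is only of order $a_n$. Two factorizations, from $P_\psi$ to $Q_\psi$ and from $Q_\psi$ to $(R,\Lambda)$, separate the data from the parameters.

### 3.2 Penalized likelihood and confidence sets

Let $\ell$ be the log likelihood, and let $\hat\theta$ be a global maximizer over $\Theta$ of
$$
\ell(\theta)-\tfrac{\gamma}{2}\operatorname{tr}(R'R+\Lambda'\Lambda).
$$
The weight $\gamma\ge0$ may be chosen from the data, for example by pAIC, within a fixed bounded range.

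Let $t_\alpha(\theta)$ be the $1-\alpha$ quantile of $\max_\Theta\ell-\ell(\theta)$ under $\theta$. Accept $\theta$ if $\max_\Theta\ell-\ell(\theta)\le t_\alpha(\theta)$, and let $\mathcal S_\alpha$ consist of the $\psi$-components of the accepted values. This set has coverage at least $1-\alpha$ for every $n$ and $\theta$.

**Proposition 3** (Uniform likelihood bound). *Under (A1), for each $\theta_0\in\Theta$ there is a random variable $\xi\ge0$, with $E_{\theta_0}\xi^2$ bounded uniformly in $n$ and $\theta_0$, such that*
$$
\mathrm{KL}(\theta_0,\theta)\lesssim1+\xi^2
$$
*for $\theta=\hat\theta$ and for every accepted $\theta$. The constant does not depend on $\theta_0$.*

Propositions 1–3 are proved in Appendix A.

## 4. Optimal Rates for the MGNST Model

We use the conventions $0^{-1/2}=\infty$ and $n^{-1/\infty}=1$.

### 4.1 Minimax rate under the rank condition

Fix $c_1>0$. For $0\le\tau\le\infty$, let $\Theta_n(\tau)$ be the set of $\theta\in\Theta$ such that $\iota_\theta(D)\ge c_1n|D|^2$ for all $D$, and every eigenvalue $\lambda$ of $\Lambda$ satisfies $|\operatorname{Im}\lambda|\le\tau$.

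**Theorem 1** (Minimax rate). *Let $K\ge2$ and assume (A1) and (A2). Suppose that some interior point $(R_*,O,\Sigma_*)$ of $\mathcal P$, together with some $\beta_*$, belongs to $\Theta_n(0)$ for all large $n$. Then, uniformly in $\tau$,*
$$
\inf_{\tilde\psi}\ \sup_{\theta\in\Theta_n(\tau)}E_\theta|\tilde\psi-\psi|\ \asymp\ \min\big\{1,\ n^{-1/(2K)}+\tau,\ a_n^{-1/2}\big\},
$$
*where the infimum is over all estimators. The estimator $\hat\psi$ attains this rate without knowledge of $\tau$.*

The proof is in Appendix B. The class $\Theta_n(0)$ allows diagonal, triangular and symmetric $\Lambda$, and for $K=2$ it allows $\lambda_{12}\lambda_{21}\ge0$. Lemma 1 of Appendix B shows that this class is identified even when $W$ is symmetric.

When $\Sigma_*$ is diagonal, the least favorable pair of models differs only in the signs of $\lambda_{12}$ and $\lambda_{21}$. These coefficients are of order $h$, while the divergence between the two models is $O(nh^{2K}+a_nh^2)$.

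### 4.2 Rate at a given parameter value

Assume (A3). In an orthonormal basis whose first vectors span $\mathcal C$, write
$$
R_0=\begin{pmatrix}R_{11}&R_{12}\\O&R_{22}\end{pmatrix},\qquad
E(z)=\begin{pmatrix}I&-R_{12}\\O&z-R_{22}\end{pmatrix},
$$
and put
$$
L(z)=\Sigma_0^{-1/2}(z-\Lambda_0),\qquad F(z)=L(z)E(z).
$$
Thus $F$ is the spatial filter with its instrumented part removed. It equals $L$ when $\mathcal C=\mathbb R^K$, and $\Sigma_0^{-1/2}Q_{\psi_0}$ when $\mathcal C=\{0\}$.

The zeros $x\in\mathbb C$ of $\det F$ are the eigenvalues of $\Lambda_0$ and $R_{22}$. Call $x$ **shared** if it is an eigenvalue of both. Let $m$ be its multiplicity, and let
$$
k=\dim\ker F(x),\qquad \bar k=\dim\ker\{F(x)'F(x)\}.
$$
Let $\kappa_1\ge\dots\ge\kappa_{\bar k}\ge1$ be the partial multiplicities of $F'F$ at $x$, that is, the positive exponents of $z-x$ in its Smith form. Define
$$
\nu=\begin{cases}
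1&\text{if }k=1,\\
\kappa_2&\text{if }k\ge2\text{ and }x\text{ is real},\\
\kappa_2&\text{if }x\text{ is nonreal and }k=\bar k=2,\\
2&\text{if }x\text{ is nonreal, }k=\bar k=3\text{ and }\kappa_2=2,\\
2\kappa_2&\text{if }x\text{ is nonreal, }\bar k=3\text{ and }\kappa_3=1,\\
\infty&\text{otherwise.}
\end{cases}\tag{4}
$$
The rate attached to $x$ is
$$
r_n(x)=\begin{cases}
\min\{n^{-1/(2\nu)},\,a_n^{-1/2}\}&\text{if }x\text{ is not shared},\\
n^{-1/(2m)}&\text{if }x\text{ is shared and }k=1,\\
1&\text{if }x\text{ is shared and }k\ge2 .
\end{cases}\tag{5}
$$
Let $r_n$ be the maximum of $r_n(x)$ over all zeros. Let $r_n^R$ be the maximum of $n^{-1/2}$ and the values $r_n(x)$ at the eigenvalues of $R_{22}$.

Finally, call $\psi\ne\psi_0$ an **alias** if $\liminf_n\min_\beta\mathrm{KL}(\theta_0,\theta)<\infty$. The familiar example is the interchange of $\rho$ and $\lambda$ in a univariate model without regressors.

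**Theorem 2** (Optimal rate at each parameter value). *Fix $\theta_0$ with $\psi_0$ interior to $\mathcal P$, and assume (A1)–(A3).*

(a) *For each $0<t\le1$ there are $c>0$ and $\theta_n\in\Theta$ such that, for large $n$,*
$$
\mathrm{KL}(\theta_0,\theta_n)\le t,\qquad|\psi_n-\psi_0|\ge c\,r_n .
$$
*Hence no estimator has error $o_p(r_n)$ under both $\theta_0$ and $\theta_n$. Any confidence set for $\psi$ with coverage $1-\alpha$ on $\Theta$ has diameter at least $c\,r_n$ with $\theta_0$-probability at least $1-2\alpha-\sqrt{t/2}$.*

(b) *There is an open neighborhood $\mathcal B$ of $\psi_0$, depending only on $\psi_0$ and $\mathcal C$, with the following property. If $\mathcal P\setminus\mathcal B$ contains no alias, then*
$$
|\hat\psi-\psi_n|=O_p(r_n),\qquad\operatorname{diam}\mathcal S_\alpha=O_p(r_n)
$$
*under every sequence $\theta_n\in\Theta$ with $\mathrm{KL}(\theta_0,\theta_n)$ bounded, including $\theta_n=\theta_0$.*

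(c) *Both statements hold for the component $R$ alone, with $r_n^R$ in place of $r_n$.*

The proof is in Appendices C and D. The proviso in (b) always holds if the parameter space is restricted to lie in $\mathcal B$. No restriction is needed when $\mathcal C=\mathbb R^K$ and either $a_n\to\infty$ or $\Lambda_0$ has real eigenvalues. In these cases Eq. (3) and Lemma 1 exclude aliases.

### 4.3 Special cases

The following statements are consequences of Theorem 2, under its assumptions.

**Root-$n$ estimation.** We have $r_n\asymp n^{-1/2}$ if and only if no zero is shared and, in addition, either $a_n\asymp n$ or $k=1$ at every zero. Indeed, a shared zero has $m\ge2$, and $k\ge2$ implies $\nu\ge2$.

**Strong instruments and symmetric weights.** Let $\mathcal C=\mathbb R^K$ and $a_n=0$, and let $\Lambda_0$ have real eigenvalues. By Case 1 of Appendix C, the $\kappa_j$ are twice the Jordan block sizes of $\Lambda_0$ at $x$. Let $s$ be the maximum, over eigenvalues, of the size of the second largest block. Then $r_n=n^{-1/(4s)}$ if $s\ge1$, and $r_n=n^{-1/2}$ if no eigenvalue has two blocks. For odd $K\ge3$, each such fixed parameter is therefore easier to estimate than the worst case of Theorem 1.

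**The range of rates.** If $a_n=0$ or $a_n\asymp n$, then either $r_n\asymp1$ or $r_n\asymp n^{-1/(2j)}$ for some $j\in\{1,\dots,2K\}$. This follows from $\kappa_2\le m\le2K$, together with $m\le K$ at nonreal zeros.

Every such $j$ occurs without regressors. Distinct eigenvalues give $j=1$. For $j=a+b$ with $1\le a,b\le K$, let $J_a$ be the $a\times a$ lower shift matrix. Take $R_0$ and $\Lambda_0$ to be small multiples of $J_a\oplus D_1$ and $J_b'\oplus D_2$, where the diagonal blocks $D_1,D_2$ contribute distinct nonzero eigenvalues. The zero $x=0$ is then shared, with $k=1$ and $m=j$.

## 5. Analysis of the Bivariate Model

Table 1 evaluates Eq. (5) for $K=2$. In the rows marked "diagonal", both $R_0$ and $\Lambda_0$ are diagonal, and the stated equality is the only one among their four diagonal entries.

**Table 1.** Orders of the optimal local rates for two responses.

| $\mathcal C$ | True parameter | $r_n$ | $r_n^R$ |
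|---|---|---|---|
| $\mathbb R^2$ | $\Lambda_0$ not a multiple of $I$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\mathbb R^2$ | $\Lambda_0=\lambda I$, including $\lambda=0$ | $\min\{n^{-1/4},a_n^{-1/2}\}$ | $n^{-1/2}$ |
| $\{0\}$ | diagonal, $\rho_{11}=\rho_{22}$ | $\min\{n^{-1/4},a_n^{-1/2}\}$ | same as $r_n$ |
| $\{0\}$ | diagonal, $\rho_{11}=\lambda_{11}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| $\{0\}$ | only $\rho_{12}$ and $\lambda_{21}$ nonzero | $n^{-1/8}$ | $n^{-1/8}$ |
| $\{0\}$ | diagonal, $\rho_{11}=\lambda_{22}$ | $1$ | $1$ |

The singular points include the null hypotheses that are compared in practice. Nishii, Ohta and Tanaka (2026) simulated a model with $\Lambda_0=O$, their model (1011), on queen lattices. Under the uniform rank condition, the optimal rate for $\Lambda$ in the full model at this point is $n^{-1/4}$. Along $\Lambda=h\Sigma_0N$ with $N\neq O$ skew-symmetric, the divergence is of order $nh^4+\sqrt n\,h^2$. The limiting information is thus singular, although both of their identifiability conditions hold. Their other two generating models have $\Lambda_0$ with distinct real eigenvalues and belong to the first row.

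For the Kansai data, they report $(\hat\lambda_{12},\hat\lambda_{21})=(0.111,-0.026)$ in the full model and $(-0.137,0.151)$ in the spatial error model. In both fits $\hat\Sigma$ is nearly a multiple of $I$. The two estimates differ mainly in the skew-symmetric part of $\Lambda$, whose sign is reversed. This resembles the least favorable pair of Theorem 1, but we have not reanalyzed those data.

## 6. Conclusion and Discussion

Under the conditions of Section 2, two mechanisms account for all loss of local accuracy in the Gaussian MGNST model. Nearly symmetric weights conceal rotations among the responses, and shared eigenvalues conceal the division of dependence between lag and error. Strong instruments remove the second mechanism and protect $R$, but they leave the first in place for $\Lambda$.

Where the penalized estimator attains these bounds, no other penalty can improve the rate in the sense of Theorems 1 and 2. Better rates require stronger instruments, more asymmetric weights, or restrictions on $R$ and $\Lambda$.

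Several questions remain. The constants depend on $K$, and those in Theorem 2 also depend on the true parameter. Condition (A2) excludes weights with $\|W\|_F^2=o(n)$. We have not treated limit distributions, inference after model selection, or computation of the global maximizer.

## Appendix A: Proofs of the Propositions

**Proof of Proposition 1.** (a) The matrix $W-W'$ has $\asymp\sqrt n$ nonzero entries, each of order one. Hence $a_n\asymp\sqrt n$.

Put $W_c=\sum c_{jl}(W')^jW^l$. Far from the boundary, its rows are those of $c^\circ(W)$ on the infinite lattice. Such a row vanishes only if $c^\circ=0$, because the highest power reaches farthest. These rows contribute $\gtrsim n|c^\circ|^2$.

The rows at depths 1, 2 and 3 of the half-plane version of $W_c$ each occur $\asymp\sqrt n$ times. By equivalence of norms, it suffices to show that $c=0$ whenever $c^\circ$ and these three rows vanish.

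If $c^\circ=0$, the polynomial $\sum c_{jl}u^jv^l$ is divisible by $u-v$. Therefore
$$
W_c=\sum_{j,l\le1}f_{jl}(W')^j(W'-W)W^l .
$$
On vectors depending only on depth, $W$ and $W'$ act as a tridiagonal matrix $w$ and its transpose. Here $w_{12}=3/5$, and all other entries adjacent to the diagonal equal $3/8$. Thus $w'-w$ is nonzero exactly at $(1,2)$ and $(2,1)$. The entries $(3,2)$, $(3,1)$, $(1,3)$ and $(2,1)$ of $\sum f_{jl}(w')^j(w'-w)w^l$ show successively that $f_{11}$, $f_{10}$, $f_{01}$ and $f_{00}$ vanish.

(b) Let $d'$ be a row of $D$. The corresponding block of $(D\otimes W)\mu_0-Xb$ is a free multiple of $\mathbf 1$ plus $\sum_l(\phi_l-g_l)(W)v_l$, where
$$
\phi_l(t)=t\,d'(I-tR_0)^{-1}(b_l+tb_l^*).
$$
The polynomial $g_l$ has a free constant term if $v_l$ is in that equation, a free linear term if $l\in\mathcal L$, and no other terms.

Put $\chi(t)=\det(I-tR_0)$. The matrices $\chi(W)^{\pm1}$ are bounded, being the determinants of $S_{R_0}^{\pm1}$ regarded as arrays of commuting blocks. Each $\chi\cdot(\phi_l-g_l)$ is a polynomial of degree at most $K+1$.

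Multiply the block by $\chi(W)$ and apply the Gram condition. Its minimal squared norm is then comparable to $n$ times a fixed nonnegative quadratic form in $d$. Since $\phi_l(0)=0$, this form vanishes exactly when $\phi_l=0$ for $l\notin\mathcal L$ and $\phi_l(t)/t$ is constant for $l\in\mathcal L$. The identity
$$
\phi_l(t)/t=d'b_l+t\,d'(I-tR_0)^{-1}(R_0b_l+b_l^*)
$$
shows that this is equivalent to $d\perp\mathcal C$. Summing over the rows gives (A3). ∎

**Proof of Proposition 2.** Let $\omega_j$ be the eigenvalues of $\Omega_0^{-1/2}\Omega\Omega_0^{-1/2}$. Then
$$
2\,\mathrm{KL}=\sum_j(\omega_j-1-\log\omega_j)+(\mu-\mu_0)'\Omega(\mu-\mu_0).
$$
By (A1), the eigenvalues of all precision matrices lie in a fixed compact subset of $(0,\infty)$. This gives Eq. (2). Moreover,
$$
S_R(\mu-\mu_0)=X(\beta-\beta_0)+\{(R-R_0)\otimes W\}\mu_0,\tag{6}
$$
so $\min_\beta\|\mu-\mu_0\|^2\asymp\iota_{\theta_0}(R-R_0)$.

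Write $Q_\psi=\sum_{j=0}^2C_jz^{2-j}$, with $C_0=I$. Then $S_\Lambda S_R=\sum C_j\otimes W^j$, and
$$
\Omega=\sum_{j,l}(C_j'\Sigma^{-1}C_l)\otimes(W')^jW^l.\tag{7}
$$
Apply (A2) and its reverse to each $n\times n$ block of $\Omega-\Omega_0$. The polynomials $c^\circ$ collect the coefficients of $P_\psi-P_{\psi_0}$. The arrays $c$ have total squared norm $\asymp|\Sigma-\Sigma_0|^2+|Q_\psi-Q_{\psi_0}|^2$, where the lower bound follows from the terms with $j=0$.

Finally, $\Sigma^{-1}$ is the leading coefficient of $P_\psi$. Hence $a_n|\Sigma-\Sigma_0|^2\lesssim n|P_\psi-P_{\psi_0}|^2$, and Eq. (3) follows. ∎

**Proof of Proposition 3.** Put $u=y-\mu_0$, $\Delta=\Omega-\Omega_0$, $v=\Omega(\mu-\mu_0)$ and $d^2=\mathrm{KL}(\theta_0,\theta)$. Then
$$
\ell(\theta)-\ell(\theta_0)=-d^2+Z(\Delta,v),\qquad Z(\Delta,v)=u'v-\tfrac12(u'\Delta u-Eu'\Delta u).
$$
The map $Z$ is linear, and $EZ^2\lesssim\|\Delta\|_F^2+\|v\|^2$.

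By Eq. (7), each block of $\Delta$ lies in the span of nine fixed matrices. By Eq. (6), each block of $v$ lies in the span of these matrices applied to the regressors and to the blocks of $(I\otimes W)\mu_0$. Hence $(\Delta,v)$ lies in a linear space of bounded dimension that does not depend on $\theta$.

Expand $Z$ in an orthonormal basis of this space. The Cauchy–Schwarz inequality and Eq. (2) give a variable $\xi$ with bounded second moment such that
$$
\ell(\theta)-\ell(\theta_0)\le\xi d-d^2\quad\text{for all }\theta .
$$
Thus $\max\ell-\ell(\theta_0)\le\xi^2/4$, and Markov's inequality bounds $t_\alpha$ uniformly over $\Theta$. The penalty is also bounded. Consequently $\hat\theta$ and all accepted values satisfy $\ell(\theta)\ge\ell(\theta_0)-C$ for a constant $C$. This implies $d\le\xi+\sqrt C$. ∎

## Appendix B: Proof of the Minimax Theorem

**Lemma 1** (Uniform stability). *Let $K\ge2$, and let $M,\tilde M$ be real $K\times K$ matrices in a fixed bounded set. Suppose that the eigenvalues of $M$ satisfy $|\operatorname{Im}\lambda|\le\tau$ and that*
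$$
|(z-\tilde M)'(z-\tilde M)-(z-M)'(z-M)|\le\epsilon .
$$
*Then $|\tilde M-M|\lesssim\epsilon^{1/K}+\tau$.*

**Proof.** Put $h=C\epsilon^{1/K}+\tau$, with $C$ a large constant. We may assume $\epsilon>0$ and $h\le1$. Let $f$ and $\tilde f$ be the characteristic polynomials. Taking determinants gives $\tilde f^2-f^2=O(\epsilon)$. Since $|\tilde f+f|\ge1$ on a large fixed circle, $\tilde f-f=O(\epsilon)$.

Let $\mathcal D$ be the union of the open discs of radius $h$ about the eigenvalues of $M$, and put
$$
U(z)=(z-\tilde M)(z-M)^{-1}=I+(M-\tilde M)(z-M)^{-1}.
$$

We first bound $U(x)$ for real $x\notin\mathcal D$ in a bounded interval. Here $|f(x)|\ge h^K\ge C^K\epsilon$. Let $s_1\ge\dots\ge s_K$ be the singular values of $x-M$, let $u_j$ be its left singular vectors, and put $w_j=U(x)u_j$. The hypothesis gives
$$
|w_j'w_l-\delta_{jl}|\lesssim\epsilon/(s_js_l).
$$
Unless $j=l=K$, we have $s_js_l\ge s_{K-1}s_K\gtrsim|f(x)|$. For large $C$, the vectors $w_1,\dots,w_{K-1}$ are therefore nearly orthonormal, and the projection of $w_K$ on their span is bounded. The remaining component of $w_K$ is bounded because $|\det U(x)|=|\tilde f(x)/f(x)|\le2$. Thus $U(x)=O(1)$.

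Next let $z\in\partial\mathcal D$, so that $|\operatorname{Im}z|\le2h$. Each disc contains at most one of the points $\operatorname{Re}z+2jh$, $1\le j\le2K$. Hence $K$ of them, say $x_1,\dots,x_K$, lie outside $\mathcal D$. They are within $O(h)$ of $z$, and $z$ is at distance at least $h$ from every eigenvalue. It follows that $|f(x_j)|\lesssim|f(z)|$.

The matrix $f\cdot(U-I)$ is a polynomial of degree less than $K$. The Lagrange weights for the nodes $x_j$ are bounded at $z$, so interpolation gives $U(z)=O(1)$. Since $\partial\mathcal D$ has length at most $2\pi Kh$,
$$
M-\tilde M=\frac1{2\pi i}\oint_{\partial\mathcal D}\{U(z)-I\}\,dz=O(h).\qquad∎
$$

**Proof of the upper bound in Theorem 1.** Let $\theta\in\Theta_n(\tau)$, $d^2=\mathrm{KL}(\theta,\hat\theta)$ and $\epsilon=d/\sqrt n$. Equation (3) gives
$$
|\hat R-R|+|\hat\Sigma-\Sigma|+|P_{\hat\psi}-P_\psi|\lesssim\epsilon .
$$
Replacing $(\hat R,\hat\Sigma)$ by $(R,\Sigma)$ changes $P_{\hat\psi}$ by $O(\epsilon)$. The common outer factors $\Sigma^{-1/2}(z-R)$ and their transposes can then be removed by evaluation on a large circle. Lemma 1, applied to $\Sigma^{-1/2}\Lambda\Sigma^{1/2}$ and $\Sigma^{-1/2}\hat\Lambda\Sigma^{1/2}$, yields $|\hat\Lambda-\Lambda|\lesssim\epsilon^{1/K}+\tau$.

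The linear coefficient of $Q_\psi$ is $-(R+\Lambda)$. If $a_n>0$, Eq. (3) therefore also gives $|\hat\psi-\psi|\lesssim d/\sqrt{a_n}$. Now take expectations, using Proposition 3 and the boundedness of $\mathcal P$. ∎

**Proof of the lower bound in Theorem 1.** For $0<h\le1$, let $f(z)=z^K$ if $K$ is odd, and $f(z)=z^{K-2}(z-h)^2$ if $K$ is even. In both cases $f(ih)$ is purely imaginary. Thus $t=-f(ih)/(ih)$ is real, with $|t|\le2h^{K-1}$, and
$$
g(z)=\frac{f(z)+tz}{z^2+h^2}
$$
is a real monic polynomial with bounded coefficients.

For $K\ge3$, let $\Gamma$ be the companion matrix of $g$ with ones on the subdiagonal. It satisfies $e_{K-2}'(z-\Gamma)^{-1}e_1=1/g(z)$. Define
$$
M_\pm=\begin{pmatrix}0&\mp h&0\\ \pm h&0&t\,e_{K-2}'\\0&e_1&\Gamma\end{pmatrix}\quad(K\ge3),\qquad
M_\pm=\begin{pmatrix}0&\mp h\\ \pm h&t\end{pmatrix}\quad(K=2).
$$
A Schur complement gives $\det(z-M_\pm)=(z^2+h^2)g-tz=f$. Both matrices therefore have real eigenvalues.

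Their symmetric parts agree. The products $M_\pm'M_\pm$ differ only in the entries $(1,K)$ and $(K,1)$, which equal $\pm ht=O(h^K)$.

Put $\Lambda_\pm=c_0\Sigma_*^{1/2}M_\pm\Sigma_*^{-1/2}$, with $c_0>0$ small and fixed. Since $\iota_\theta$ does not depend on $\Lambda$, the points $(R_*,\Lambda_\pm,\Sigma_*,\beta_*)$ lie in $\Theta_n(0)$. They have the same mean and are at distance $\asymp h$. By Proposition 2, their divergence is $O(nh^{2K}+a_nh^2)$. Le Cam's two-point inequality gives a lower bound of order $\min\{n^{-1/(2K)},a_n^{-1/2}\}$.

Now repeat the argument with $M_\pm=\pm h(e_2e_1'-e_1e_2')$ and $h\le\min\{\tau,1\}$. The two points lie in $\Theta_n(\tau)$ and have the same $P_\psi$, so their divergence is $O(a_nh^2)$. This gives a lower bound of order $\min\{1,\tau,a_n^{-1/2}\}$. The larger of the two bounds has the stated order. ∎

## Appendix C: Stability of the Factorization $F'F$ near a Zero

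Surround the zeros of $\det F$ by disjoint closed discs of equal radius. Below we choose finitely many analytic germs that depend only on $E$ and $F$. We take the radius so small that these germs, and their inverses where used, are analytic on the discs.

Let $\mathcal W$ be the Banach algebra of matrix functions with absolutely convergent Fourier series on the boundary circles. We use it either for all the circles or for a single one. In this appendix and the next, $\|\cdot\|$ denotes its norm.

We have $\mathcal W=\mathcal W_+\oplus\mathcal W_-$. Elements of $\mathcal W_+$, called *analytic*, extend analytically into the discs. Elements of $\mathcal W_-$ extend to the exterior and vanish at infinity. The projection $\Pi_-$ on $\mathcal W_-$ sums the negative Laurent parts and is bounded. A function is *real* if $V(\bar z)=\overline{V(z)}$. A *rotation* is an analytic matrix $V$ with $V'V=I$.

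The factorization in the next lemma is the standard one near the identity (Clancey and Gohberg, 1981).

**Lemma 2** (Splitting). *Every $V\in\mathcal W$ close to $I$ can be written as $V=V_+V_-$, with $V_+^{\pm1}\in\mathcal W_+$ and $V_-^{\pm1}\in I+\mathcal W_-$, so that*
$$
\|V_\pm-I\|\lesssim\|V-I\|,\qquad\|V_-'V_--I\|\lesssim\|V'V-I\|.
$$
*The factors are real if $V$ is real.*

**Proof.** The map $N\mapsto-\Pi_-\{(V-I)(I+N)\}$ is a contraction of $\mathcal W_-$. Its fixed point $N$ is $O(\|V-I\|)$, and it is real if $V$ is. Put $V_+=V(I+N)$ and $V_-=(I+N)^{-1}$.

The element $(I+N)'(I+N)-I$ of $\mathcal W_-$ differs from $V_+'V_+-I\in\mathcal W_+$ by $O(\|V'V-I\|)$. Applying $\Pi_-$ gives the last inequality. ∎

In the scalar case, Lemma 2 writes an analytic function close to $z^a$ as a monic polynomial of degree $a$ times a unit close to 1.

On the disc about $x$, define
$$
d_x(\tilde F,F)=\inf_{B\in\mathcal W_+}\|\tilde F-BF\|\asymp\|\Pi_-(\tilde FF^{-1})\|.
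$$
This changes only by a bounded factor if either argument is multiplied on the left by a bounded analytic matrix with bounded analytic inverse. The same holds if both are multiplied on the right by one such matrix.

**Lemma 3** (Sharp local exponent). *Let $x$ be a zero of $\det F$, and let $\nu$ be given by Eq. (4). If $x$ is real, all functions below are real.*

(a) *If $\nu<\infty$ and $\tilde F$ is analytic and close to $F$, then $d_x(\tilde F,F)\lesssim\|\tilde F'\tilde F-F'F\|^{1/\nu}$.*

(b) *For small $\delta>0$ there is an analytic $F_\delta=F+O(\delta)$ with $d_x(F_\delta,F)\asymp\delta$ and $F_\delta'F_\delta-F'F=O(\delta^\nu)$. If $\nu=\infty$, the last difference is zero.*

**Proof.** Translate $x$ to $0$, and let $\epsilon>0$ bound $\|\tilde F'\tilde F-F'F\|$. Both assertions are unaffected by rotations on the left and by invertible analytic factors on the right.

*Normal form.* A symmetric matrix of analytic germs is congruent to its Smith form, up to units (Hanselka and Sinn, 2019, Lemma 3.1). The units have square roots, because in the real case they are positive. We may thus assume that the columns $f_j$ of $F$ are orthogonal, with $f_j'f_j=z^{\kappa_j}$ for $j\le\bar k$ and $f_j'f_j=1$ otherwise. Completing the orthonormal columns to a rotation brings $F$ to the form $F_1\oplus I$, where $F_1$ has size $\bar k$.

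For (a), split $\tilde FF^{-1}=V_+G$ by Lemma 2 and replace $\tilde F$ by the analytic matrix $GF$. Then $G\in I+\mathcal W_-$ and $G'G=I+O(\epsilon)$. We use two observations.

(i) If $v$ is a polynomial column of $F$, then $(G-I)v$ is a polynomial of lower degree than $v$. This follows from Liouville's theorem.

(ii) If $\tilde f_j=f_j+O(\delta)$ for all $j\ge2$, then $\tilde F=F+O(\delta+\epsilon)$. Indeed, $\tilde f_1-f_1$ has products $O(\delta+\epsilon)$ with $\tilde f_1+f_1,f_2,f_3,\dots$, and these columns form a matrix with bounded inverse in $\mathcal W$.

By (i), $Ge_j=e_j$ for $j>\bar k$. Hence $G=(G_1\oplus I)+O(\epsilon)$, where $G_1$ has the same properties relative to $F_1$. We may therefore take $F=F_1$.

For (b), the case $k=1$ is settled by $F_\delta=F+\delta I$, since $F^{-1}$ has a pole. Otherwise we take $F_\delta=G_\delta F$ for a suitable $G_\delta=I+O(\delta)$. We need $G_\delta F$ to be analytic, $\|\Pi_-G_\delta\|\asymp\delta$, and $G_\delta'G_\delta=I+O(\delta^\nu)$. The constructions use the real polynomials
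$$
q_{a,m}(u)=\prod_{j=1}^a\big(1-u\,e^{i\pi(2j-a-1)/m}\big),\qquad1\le a<m.\tag{8}
$$
The polynomial $q_{a,m}$ divides $1+(-1)^au^m$. Its linear coefficient $-\sin(\pi a/m)/\sin(\pi/m)$ is nonzero. For $m=2a$ the cofactor is $q_{a,2a}(-u)$, which is the Butterworth polynomial.

*Case 1: $x$ is real, or $\bar k=1$.* Each $f_j$ is $z^{m_j}$ times an analytic unit vector, where $m_j=\kappa_j/2$. After a rotation, $F=\operatorname{diag}(z^{m_j})$, and $k=\bar k$. If $k=1$, then $G^2=1+O(\epsilon)$ proves (a).

Let $x$ be real and $k\ge2$. By (i), for $j\ge2$ the vector $g=Ge_j$ is a real polynomial in $w=1/z$, of degree at most $m_2$ and with constant term $e_j$. The polynomial $g'g-1$ has degree at most $\kappa_2$ and coefficients $O(\epsilon)$. Hence $g$ is bounded for real $|w|\le\epsilon^{-1/\kappa_2}$. Rescaling this interval shows that the coefficient of $w^l$ in $g$ is $O(\epsilon^{l/\kappa_2})$. Now (ii) proves (a).

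For (b), write $q_{m_2,2m_2}(i\delta w)=c(w)+is(w)$ with real polynomials $c$ and $s$, and put
$$
G_\delta=\begin{pmatrix}c&-s\\s&c\end{pmatrix}\oplus I.\tag{9}
$$
Then $c^2+s^2=1+(\delta w)^{\kappa_2}$, and the linear coefficient of $s$ is of order $\delta$. The product $G_\delta F$ is analytic because $m_1\ge m_2$.

In the remaining cases $x$ is nonreal, and all functions are complex. We use the coordinates $v_\pm=v_1\pm iv_2$ and $v_0=v_3$. A vector is *isotropic* if $v'v=0$.

*Case 2: $\bar k=2$.* Here $v'v=v_+v_-$. The interchange of $v_\pm$ is a rotation, and so is $\operatorname{diag}(\phi,\phi^{-1})$ for any unit $\phi$. We may thus take $f_2=(z^a,z^b)'$, with $a\ge b$ and $a+b=\kappa_2$. Orthogonality and $\kappa_1\ge\kappa_2$ make $f_1$ an analytic multiple of $(z^a,-z^b)'$. Hence $k=2$ exactly when $b\ge1$.

Write $Gf_2=(p_+,p_-)'$. By (i), $p_+$ is monic of degree $a$. It is close to $z^a$, so its zeros lie in the disc. Since $p_+p_-=z^{\kappa_2}+O(\epsilon)$ there, these zeros are $O(\epsilon^{1/\kappa_2})$. Thus $p_+=z^a+O(\epsilon^{1/\kappa_2})$.

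If $b=0$, then $p_-$ is a unit and $p_+=z^a/p_-+O(\epsilon)$. Comparing Taylor coefficients improves the bound to $p_+=z^a+O(\epsilon)$. In either case, division on the circle gives the same bound for $p_--z^b$. Now (ii) proves (a).

For (b), with $b\ge1$, let $G_\delta$ be diagonal. Its entries are $q_{a,a+b}$ and its cofactor, both evaluated at $\delta/z$. Then $G_\delta F$ is analytic and $G_\delta'G_\delta=\{1\pm(\delta/z)^{\kappa_2}\}I$ in the original coordinates.

*Preparation for $\bar k=3$.* Now $v'v=v_+v_-+v_0^2$. This form is preserved by
$$
H_s(v_+,v_0,v_-)=(v_+-2sv_0-s^2v_-,\ v_0+sv_-,\ v_-).
$$
If $v$ is analytic and $v_-$ is a unit, then
$$
H_{-v_0}\operatorname{diag}(v_-,1,v_-^{-1})\,v=(v'v,0,1)'.\tag{10}
$$
After interchanging $v_\pm$ if necessary, Eq. (10) applies whenever $v(0)$ is nonzero and isotropic.

*Case 3: $\bar k=3$ and $\kappa_3=1$.* Since $f_3'f_3=z$, the vector $f_3(0)$ is nonzero and isotropic. By Eq. (10), we may take $f_3=(z,0,1)'$.

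Put $z=\zeta^2$. A vector $v$ is orthogonal to $f_3$ exactly when $v_+=-zv_-$. Represent such a vector by the scalar function
$$
[v](\zeta)=v_0(\zeta^2)+\zeta v_-(\zeta^2),\qquad\text{so that}\qquad v'v=[v](\zeta)\,[v](-\zeta).
$$
For $j=1,2$ we then have $[f_j]=\zeta^{\kappa_j}g_j$, with $g_j$ a unit.

Let $M_g$ be the matrix that fixes $f_3$ and multiplies $[v]$ by $g(\zeta)$. On $f_3^\perp$ it multiplies the quadratic form by $g(\zeta)g(-\zeta)$. It is analytic whenever $g$ is analytic and $g(0)=1$. To see this, note that $f_3$, $(0,1,0)'$ and $e_+=(1,0,0)'$ form an analytic basis, and that $[M_ge_+-e_+]=(1-g)/(2\zeta)$.

For (b), take $G_\delta=M_g$ with $g=q_{\kappa_2,2\kappa_2}(\delta/\zeta)$. Then $G_\delta F$ is analytic, and $g(\zeta)g(-\zeta)=1+O(\delta^{2\kappa_2})$. The image of $(0,1,0)'$ has a principal part of order $\delta$.

For (a), apply Eq. (10) to $\tilde f_3$. This rotation is close to $I$ and gives $\tilde f_3=f_3+O(\epsilon)$. After adding $O(\epsilon)$ multiples of $e_+$ to the columns, we have $\tilde f_3=f_3$ and $\tilde f_2\perp f_3$.

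By Lemma 2, $[\tilde f_2]=\pi\tilde g$, where $\pi$ is monic of degree $\kappa_2$ and $\tilde g$ is close to $g_2$. Put $\delta=\epsilon^{1/(2\kappa_2)}$. Since $\tilde f_2'\tilde f_2=\zeta^{2\kappa_2}+O(\epsilon)$, the zeros of $\pi$ are $O(\delta)$. Therefore $\pi=\zeta^{\kappa_2}+O(\delta)$, and $g=g_2/\tilde g$ satisfies $g(\zeta)g(-\zeta)=1+O(\delta)$.

The function $g^*=\{g(\zeta)/g(-\zeta)\}^{1/2}$ equals $g+O(\delta)$, and $M_{g^*}$ is a rotation close to $I$. It fixes $f_3$ and sends $\tilde f_2$ to $f_2+O(\delta)$. Now (ii) proves (a).

*Case 4: $k=\bar k=3$ and $\kappa_2=2$.* Here $F(0)=O$, so $\kappa_3=2$. The vectors $f_2/z$ and $f_3/z$ are orthonormal. In the ordinary coordinates we may take $F=\operatorname{diag}(z^{m_1},z,z)$. Equation (9) with $m_2=1$ proves (b).

By (i), $Ge_j=e_j+u_j/z$ for $j=2,3$, with constant vectors $u_j$. The coefficients of $1/z$ in $G'G-I$ give
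$$
u_2=(s_2,0,t)'+O(\epsilon),\qquad u_3=(s_3,-t,0)'+O(\epsilon)
$$
for some $s_2,s_3,t$. The coefficients of $1/z^2$ show that $s_2^2+t^2$, $s_3^2+t^2$ and $s_2s_3$ are $O(\epsilon)$. Hence $(s_2\pm is_3)^2=O(\epsilon)$, and all three numbers are $O(\sqrt\epsilon)$. Now (ii) proves (a).

*Case 5: the other cases with $\bar k=3$.* Now $z^2$ divides $F'F$. We claim that, after a rotation, every column $v$ of $F$ satisfies $z^2\mid v_-$ and $z\mid v_0$. Then $G_\delta=H_{\delta/z}$ proves (b) with $\nu=\infty$.

Suppose that some column $f$ has $f(0)\ne0$. Equation (10) and an interchange give $f=(1,0,f'f)'$. The identity $2f'v=v_-+v_+f'f$ shows that $z^2\mid v_-$. The identity $v'v=v_+v_-+v_0^2$ then shows that $z\mid v_0$.

Otherwise $F(0)=O$ and $\kappa_2\ge3$. On the column space of $(F/z)(0)$, the bilinear form has rank at most one, so this space has dimension at most two. Some nonzero isotropic vector is orthogonal to it. In dimension two, take a vector in the radical of the form. In lower dimension, the orthogonal complement contains a complex plane and hence an isotropic vector. Rotating this vector to $e_+$ proves the claim.

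*Case 6: $\bar k\ge4$.* The bilinear form vanishes on the column space of $F(0)$. This space lies in a maximal subspace on which the form vanishes, and that subspace has dimension $\lfloor\bar k/2\rfloor\ge2$. Take independent vectors $u,v$ in it and put $N=uv'-vu'$. Then $N'=-N$, $N^2=O$ and $NF(0)=O$. The matrix $G_\delta=I+\delta N/z$ proves (b) with $\nu=\infty$.

In all cases the form vanishes on the column space of $F(0)$, so $k\ge\bar k/2$. Thus $k=1$ occurs only in Cases 1 and 2, and the six cases agree with Eq. (4). ∎

## Appendix D: Proof of the Local Rate Theorem

Put
$$
\epsilon=|P_\psi-P_{\psi_0}|+|(R-R_0)\Pi|,\qquad\eta=\epsilon+|Q_\psi-Q_{\psi_0}|.
$$
Proposition 2, (A3) and $a_n\lesssim n$ give
$$
\min_\beta\mathrm{KL}(\theta_0,\theta)\asymp n\epsilon^2+a_n\eta^2.\tag{11}
$$
In computations on a single disc, we translate its center to $0$.

**Step 1: local upper bounds.** If a shared zero has $k\ge2$, then $r_n=r_n^R=1$ and the upper bounds are trivial. Exclude this case. Put $\omega_x=\epsilon^{1/m}$ at shared zeros, and $\omega_x=\min\{\epsilon^{1/\nu},\eta\}$ at the others, with $\epsilon^{1/\infty}=1$. We show that, on a neighborhood $\mathcal B$ of $\psi_0$,
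$$
|\psi-\psi_0|\lesssim\max_x\omega_x,\qquad|R-R_0|\lesssim\epsilon+\sum_{x:\,\det E(x)=0}\omega_x.\tag{12}
$$

Replace $\Sigma$ by $\Sigma_0$, and replace the first block column of $R$ by that of $R_0$. This moves $\psi$ by $O(\epsilon)$. Define $\tilde E$, $\tilde L$ and $\tilde F=\tilde L\tilde E$ from the new parameter as in Section 4.2.

With $T=\operatorname{diag}(z-R_{11},I)$, we have $z-R_0=ET$ and $z-R=\tilde ET$. Multiplication by $T$ or $T'$ is injective on polynomials, so
$$
|\tilde F'\tilde F-F'F|\lesssim\epsilon,\qquad|\tilde F-F|\lesssim\eta .
$$
Lemma 3 gives $d_x(\tilde F,F)\lesssim\omega_x$ at unshared zeros, and $d_x(\tilde F,F)\lesssim\epsilon$ at shared zeros.

The rational matrices $\tilde EE^{-1}-I$ and $\tilde FF^{-1}-I$ vanish at infinity. Each is therefore the sum of its principal parts, and
$$
|\tilde E-E|\lesssim\sum_xd_x(\tilde E,E),\qquad|\tilde F-F|\lesssim\sum_xd_x(\tilde F,F).
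$$
Also $(\tilde L-L)E=\tilde F-F-\tilde L(\tilde E-E)$. If $E(x)$ is invertible, then $d_x(\tilde E,E)=0$. To obtain Eq. (12), it remains to show $d_x(\tilde E,E)\lesssim\omega_x$ at the other zeros.

If $L(x)$ is invertible, then $d_x(\tilde E,E)\asymp d_x(\tilde F,F)$, as required.

Let $x$ be shared, with $k=1$. The local Smith form is $F=B_1\operatorname{diag}(z^m,I)B_2$, with invertible analytic factors. Multiply $E$, $F$, $\tilde E$ and $\tilde F$ on the right by $B_2^{-1}$, keeping their names. Since $d_x(\tilde F,F)\lesssim\epsilon$, the Taylor coefficients of order below $m$ in the first column of $\tilde F$ are $O(\epsilon)$. Hence
$$
\tilde F=\tilde B_1\begin{pmatrix}z^m+u_1&0\\u_2&I\end{pmatrix},\qquad u_1,u_2=O(\epsilon),
$$
with $\tilde B_1$ analytic and close to $B_1$. Put
$$
Z=\begin{pmatrix}\det\tilde E&0\\u_2&I\end{pmatrix},\qquad J=Z\tilde E^{-1}.
$$
The first row of $J$ is the first row of the adjugate of $\tilde E$. The other rows are rows of $\tilde B_1^{-1}\tilde L$. Thus $J$ is analytic and bounded, $\det J=1$, and $\tilde E=J^{-1}Z$.

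Applied without perturbation, the same argument gives
$$
E=B_3\operatorname{diag}(z^a,I),\qquad1\le a<m,\tag{13}
$$
with $B_3$ analytic and invertible. The $a$ zeros of $\det\tilde E$ in the disc are zeros of $z^m+u_1$, so they are $O(\epsilon^{1/m})$. By Lemma 2, $\det\tilde E$ is within $O(\epsilon^{1/m})$ of an analytic multiple of $z^a$. Therefore
$$
d_x(\tilde E,E)\asymp d_x\{Z,\operatorname{diag}(z^a,I)\}\lesssim\epsilon^{1/m}.
$$
This proves Eq. (12).

**Step 2: least favorable paths.** Fix a zero $x$. On its disc we construct analytic $E_\delta=E+O(\delta)$ and $F_\delta=F+O(\delta)$ such that $F_\delta E_\delta^{-1}$ is analytic. All choices are real when $x$ is real.

1. If $x$ is not shared, take $F_\delta$ from Lemma 3(b). Put $E_\delta=E$ if $E(x)$ is invertible, and $E_\delta=L^{-1}F_\delta$ otherwise.

2. If $x$ is shared and $k=1$, use Eqs. (8) and (13) to put
$$
F_\delta=B_1\operatorname{diag}\{z^m+(-1)^a\delta^m,I\}B_2,\qquad
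E_\delta=B_3\operatorname{diag}\{z^aq_{a,m}(\delta/z),I\}B_2 .
$$

3. If $x$ is shared and $k\ge2$, choose nonzero vectors with $L(x)u=0$, $v'E(x)=0$ and $v'u=0$. This is possible if either null space has dimension at least two. If both are lines, then $k\ge2$ forces $u$ into the range of $E(x)$, and again $v'u=0$. Put $F_\delta=F$ and $E_\delta=(I+\delta uv'/z)E$. Then $F_\delta E_\delta^{-1}=L(I-\delta uv'/z)$ is analytic.

In each case $d_x(F_\delta,F)+d_x(E_\delta,E)\asymp\delta$. If $x$ is an eigenvalue of $R_{22}$, then $d_x(E_\delta,E)\asymp\delta$.

We now turn these local functions into model parameters. If $x$ is nonreal, use their conjugates on the disc about $\bar x$. On every other disc use $E$ and $F$. Apply Lemma 2 on all circles together:
$$
F_\delta F^{-1}=V_+V_-,\qquad E_\delta E^{-1}=U_+U_-.
$$
The functions
$$
\tilde F=V_-F=V_+^{-1}F_\delta,\qquad\tilde E=U_-E=U_+^{-1}E_\delta
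$$
are real and entire.

At infinity, the first block column of $\tilde E-E$ tends to zero and the second is bounded. By Liouville's theorem, $\tilde ET=z-R_\delta$ for a real matrix $R_\delta$ with $(R_\delta-R_0)\Pi=O$.

The function $\tilde F\tilde E^{-1}$ equals $V_+^{-1}F_\delta E_\delta^{-1}U_+$ inside the discs and $V_-LU_-^{-1}$ outside them. It is entire and equals $z\Sigma_0^{-1/2}+O(1)$ at infinity. Hence it is $\Sigma_0^{-1/2}(z-\Lambda_\delta)$ for a real matrix $\Lambda_\delta$.

Put $\psi_\delta=(R_\delta,\Lambda_\delta,\Sigma_0)$. The factors $V_+$ and $U_+$ change $d_x$ only by bounded factors. Thus $|\psi_\delta-\psi_0|\asymp\delta$, and $|R_\delta-R_0|\asymp\delta$ if $x$ is an eigenvalue of $R_{22}$. The two inequalities of Lemma 2 give, in the three cases respectively,
$$
\epsilon\lesssim\delta^\nu,\ \ \eta\lesssim\delta;\qquad\quad\eta\lesssim\delta^m;\qquad\quad\eta=0.\tag{14}
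$$
Here $\delta^\infty=0$, and we recall that $\epsilon\le\eta$.

**Step 3: statistical conclusions.** For (a), choose a zero that maximizes $r_n(x)$, and take $\delta$ to be a small constant multiple of $r_n(x)$. Then $\psi_\delta\in\mathcal P$. By Eqs. (11) and (14), some $\beta$ makes the divergence at most $t$.

Pinsker's inequality bounds the total variation distance by $\sqrt{t/2}<1$. This proves the assertion about estimators. A valid confidence set contains both $\psi_0$ and $\psi_\delta$ with $\theta_0$-probability at least $1-2\alpha-\sqrt{t/2}$, which proves the assertion about diameters.

For (b), Eq. (2) shows that $\mathrm{KL}^{1/2}$ satisfies the triangle inequality up to a constant. Apply Proposition 3 at $\theta_n$. It gives $\mathrm{KL}(\theta_0,\theta)=O_p(1)$, uniformly over $\theta_n$, $\hat\theta$ and all accepted $\theta$.

By Eq. (11), the absence of aliases has the following meaning on the compact set $\mathcal P\setminus\mathcal B$. If $a_n\to\infty$, then $\eta>0$ there; otherwise $\epsilon>0$ there. In either case the divergence tends to infinity uniformly on that set. All the parameter values just listed therefore have $\psi\in\mathcal B$ with probability tending to one.

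For these values, Eq. (11) gives $\epsilon=O_p(n^{-1/2})$ and $\sqrt{a_n}\,\eta=O_p(1)$. The first inequality of Eq. (12) now proves (b).

For (c), use the second inequality of Eq. (12), and use the paths attached to the eigenvalues of $R_{22}$. The lower bound $n^{-1/2}$ follows from Eq. (11) by moving $R_0$ a small multiple of $n^{-1/2}$ in any fixed direction. ∎
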